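\documentclass{amsart}
\usepackage[top=1in,bottom=1.25in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\curl}{curl}

\begin{document}
\title[Sharpness of the energy estimate for feedback control]{On the Sharpness of the Energy Estimate for Linear Feedback Control of the 2D Navier-Stokes Equations at High Reynolds Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
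The energy estimate bounds the $L^2$ error of a linear velocity tracking law by the exponential of the largest uncompensated strain of the target, integrated in time.
We prove that, in two dimensions, this bound is attained in the limit of vanishing viscosity, in the following two senses.
On the torus, for a fixed smooth gain and a generic smooth time-dependent target, the largest amplification of small errors by exact closed-loop solutions converges to the energy bound on every time interval.
For every smooth target, on the torus or inside smooth impermeable walls, the bound is approached with a disturbance that is quadratically small in any prescribed $C^k$ norm.
Consequently, a steady gain tracks such a steady target exponentially in $L^2$, uniformly in the Reynolds number and robustly under smooth disturbances, if and only if it dominates the strain at every point.
Allowing an arbitrarily large overshoot does not weaken this condition.
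Finally, we prove that, if some strain is left uncompensated, a finite-rank linear feedback of bounded norm needs a rank proportional to the Reynolds number to keep a uniform bound under $L^2$ disturbances, and that such a rank suffices.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The aim of velocity tracking is to drive a solution $u$ of the Navier-Stokes equations (NSE) toward a prescribed field $U$.
Gunzburger and Manservisi~\cite{GM} analyzed the linear feedback law $f_A=F-\gamma(u-U)$, where $F$ is the force that sustains $U$.
Their condition for convergence becomes restrictive when the viscosity $\nu$ is small.
Strazzullo, Ballarin, Iliescu, and Canuto~\cite{SBIC} removed this restriction with the law $f_B=f_A+((u-U)\cdot\nabla)U$.
The added term cancels the production of error energy by the strain of $U$, so the $L^2$ error decays at least at the rate $\gamma$ for every Reynolds number.

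It is stressed in~\cite{SBIC} that a realistic control should be weak, should not act on the whole domain, and should be computable from a reduced order model (ROM).
However, the cancellation in $f_B$ acts everywhere and has the size of $\nabla U$, even when $\gamma=0$.
This raises a basic question: \emph{is the cancellation required by the flow, or only by the energy method?}

If the error must decrease monotonically for all $\nu$, it is elementary that the strain has to be compensated.
In control, however, one asks only for an estimate
\begin{equation}\label{eq:goal}
\norm{u(t)-U(t)}_{L^2}\le Me^{-\alpha t}\norm{u(0)-U(0)}_{L^2},
\end{equation}
with $M$ and $\alpha$ independent of $\nu$, and there are reasons to expect that a large overshoot $M$ helps.
To saturate the energy estimate, an error must stay near the point of largest strain and stay aligned with the direction of compression, although the flow transports and rotates it.
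Short waves of the linearized equations generally fail to do so~\cite{FV,LH}, and in a shear flow they grow only algebraically.
Furthermore, at a fixed viscosity, global stability can hold beyond the energy threshold~\cite{DCG,FGC}, and localized or boundary controls give local stabilization~\cite{BT,Ray}.

In this paper, we show that none of this slack survives as $\nu\to0$.
We work in two dimensions with the laws $f=F-K(u-U)$, where the gain $K(t,x)$ is a smooth matrix field independent of $\nu$, possibly supplemented by a nonlocal linear term.
Our results are the following.
\begin{itemize}
\item[$\circ$] For every smooth target on the torus or inside smooth impermeable walls, small errors grow at the rate allowed by the energy estimate, for any prescribed time and up to a factor as close to $1$ as we wish. They solve the NSE with a disturbance whose $C^k$ norm is quadratic in the initial error (Theorem~\ref{th:jet}). A version holds for open domains.
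\item[$\circ$] On the torus, no disturbance is needed for a generic time-dependent target. The optimal nonlinear amplification converges, as $\nu\to0$, exactly to the energy bound (Theorem~\ref{th:generic}).
\item[$\circ$] For steady $U$ and $K$, on the torus or inside smooth impermeable walls, \eqref{eq:goal} holds robustly if and only if the law is $f_B$ with $\gamma=\alpha$, up to a pointwise damping and a pointwise skew term (Theorem~\ref{th:char}). This is a converse to the convergence theorem of~\cite{SBIC}.
\item[$\circ$] In the same steady setting, a finite-rank feedback of bounded norm can replace the cancellation, robustly under $L^2$ disturbances, only if its rank is at least of order $\nu^{-1}$, whatever its modes are. This order is attained (Theorem~\ref{th:rank}).
\end{itemize}

The errors that we construct are thin jets along a closed curve carried by $U$.
The pressure holds the jet on the curve, so its particles slide like beads on a moving wire.
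The curve is drawn at the initial time so that a fast bead is almost always in the right place and pointing in the right direction.
Thus, the steering is stored in the initial condition.
The two main difficulties are to keep the jet from breaking while fast particles overtake slow ones, and to make the residual small in a smooth norm.
A smooth residual can then be absorbed by a small change of the target.

The problem of optimal nonlinear amplification has been studied numerically, see~\cite{KPW}.
We are not aware of an earlier determination of its inviscid limit for generic flows.
The closest rigorous works that we know of are the following.
Shnirelman~\cite{Shn} showed that parallel flows of equal energy and momentum can be joined, over long times, by forces that are small in $L^1_tL^2_x$.
Armegioiu~\cite{Arm} proved that the family of all relative energy inequalities describes the closure of the set of states reached by admissible weak solutions of the Euler equations.
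In contrast, we treat smooth viscous solutions and a prescribed time interval, and the extra force is either absent or small in $C^k$.
Our construction uses the Lagrangian description of the Prandtl equation due to van Dommelen and Shen~\cite{vDS} (see also~\cite{CGM}), the phase plane view of hydrostatic flows~\cite{Bre,Zak}, and the classical displacement variables~\cite{FR}.
The energy gain of a bead is a form of exponential Fermi acceleration~\cite{GRST}.
For other uses of Baire's theorem in the two-dimensional Euler equations, see~\cite{AS,Gal}.

The paper is structured as follows.
Section~\ref{sec:setting} introduces the closed-loop system and recalls the energy estimate.
In Section~\ref{sec:jet}, we construct the jets.
In Section~\ref{sec:control}, we remove the disturbance and derive the consequences for full order and reduced order feedback laws.
Section~\ref{sec:conclusions} summarizes the results and lists open questions.

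\section{Linear feedback control of the Navier-Stokes equations}\label{sec:setting}

\subsection{The closed-loop system}
Let $\Omega$ be the torus $\T^2$, where $\T=\R/\mathbb Z$, or a bounded Lipschitz domain of $\R^2$.
We denote by $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ the norm and the inner product of $L^2$, and by $|\cdot|$ the Euclidean norm and the associated matrix norm.
A \emph{target} is a smooth divergence-free field $U$ on $[0,\infty)\times\overline\Omega$.
We write $\nabla U\,w=(w\cdot\nabla)U$ and $F=U_t-\nu\Delta U+(U\cdot\nabla)U$.

We consider the NSE with the force $f+d$, where $d$ is a disturbance and
\[
f=F-Kw-\cC w,\qquad w=u-U .
\]
Here, $K$ is a smooth $2\times2$ matrix field on $[0,\infty)\times\overline\Omega$, and $\cC$ is a bounded linear operator on $L^2(\Omega)^2$.
We say that $\cC$ is \emph{smoothing} if it has an integral kernel that is smooth on $\overline\Omega\times\overline\Omega$, and \emph{nonnegative} if $\langle\cC w,w\rangle\ge0$ for all $w$.
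Both properties hold for $\cC=0$ and for a positive multiple of the orthogonal projection onto finitely many smooth modes.
The laws $f_A$ and $f_B$ have $\cC=0$, with $K=\gamma I$ and $K=\gamma I-\nabla U$, respectively.

The tracking error solves
\begin{equation}\label{eq:loop}
\cR_U[w]+\cC w-\nu\Delta w+\nabla p=d,\qquad \nabla\cdot w=0,\qquad w|_{\partial\Omega}=0,
\end{equation}
where
\[
\cR_U[w]=w_t+((U+w)\cdot\nabla)w+(\nabla U+K)w .
\]

\subsection{The energy estimate}
Let $\sym$ denote the symmetric part of a matrix. We define
\[
S=\sym(\nabla U+K),\qquad
\sigma(t)=\max_{x\in\overline\Omega,\ |e|=1}\bigl(-e\cdot S(t,x)e\bigr),\qquad
E_U(t)=\exp\int_0^t\sigma .
\]
Testing \eqref{eq:loop} with $w$ gives
\begin{equation}\label{eq:energy}
\frac12\frac{d}{dt}\norm w^2+\nu\norm{\nabla w}^2+\langle\cC w,w\rangle=-\langle Sw,w\rangle+\langle d,w\rangle .
\end{equation}
This yields the classical estimate behind~\cite{GM,SBIC}, see~\cite{Ser}.

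\begin{theorem}\label{th:energy}
If $\cC$ is nonnegative, every smooth solution of \eqref{eq:loop} satisfies
\[
\norm{w(t)}\le E_U(t)\Bigl(\norm{w(0)}+\int_0^tE_U(t')^{-1}\norm{d(t')}\,dt'\Bigr).
\]
\end{theorem}

For $f_A$, we have $\sigma=\norm{\sym\nabla U}_{L^\infty}-\gamma$. For $f_B$, we have $\sigma=-\gamma$.

\section{Errors that attain the energy bound}\label{sec:jet}

Let $\Phi_t$ be the flow of $U$, and fix $T>0$.
We say that a nonempty connected open set $\cO\subset\Omega$ is \emph{confined} if the trajectories starting in $\cO$ remain in $\Omega$ for $0\le t\le T$. We set
\[
\sigma_\cO(t)=\sup_{x\in\Phi_t(\cO),\ |e|=1}\bigl(-e\cdot S(t,x)e\bigr).
\]
We say that the target is \emph{enclosed} if $\Omega=\T^2$, or if $\partial\Omega$ is smooth and $U$ is tangent to it.
In that case, $\cO=\Omega$ is confined and $\sigma_\cO=\sigma$.

\begin{theorem}\label{th:jet}
Let $\cC$ be smoothing and let $\cO$ be confined up to time $T$.
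For all $k\in\mathbb N$ and $\varepsilon\in(0,1)$, there are $C,r_0>0$ with the following property.
For $0<r<r_0$, there are a smooth divergence-free field $w$ and a smooth function $p$, compactly supported in $[0,T]\times\Omega$, such that
\begin{itemize}
\item[(i)] $C^{-1}r\le\norm{w(0)}^2\le Cr$, and
\[
\norm{w(t)}\ge(1-\varepsilon)\exp\Bigl(\int_0^t\sigma_\cO\Bigr)\norm{w(0)}\qquad\text{for }0\le t\le T;
\]
\item[(ii)] for every $\nu\in[0,r^{k+3}]$, the pair $(w,p)$ solves \eqref{eq:loop} with a smooth disturbance satisfying
\[
\norm d_{C^k([0,T]\times\overline\Omega)}\le Cr .
\]
\end{itemize}
\end{theorem}

\begin{remark}
The disturbance is $O(\norm{w(0)}^2)$, so its contribution to the bound in Theorem~\ref{th:energy} is negligible.
Since $w$ and $p$ vanish near $\partial\Omega$, they also satisfy the free flow condition $\nu\partial_nw-pn=0$ used at the outlet in~\cite{SBIC}.
\end{remark}

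The proof occupies the rest of this section.
The parameter $r$ is the thickness of the jet. It is chosen last, and constants may depend on all the other choices.

\subsection{Thin layers along a material curve}\label{sec:layer}
Let $c:\T\to\cO$ be a smooth embedding, with positively oriented unit normal $n$ and curvature $\kappa$.
For small $|y|$, define the small number $\ell(s,y)$ by $|c'|(\ell-\kappa\ell^2/2)=y$.
Then $X_0(s,y)=c(s)+\ell(s,y)n(s)$ embeds a strip $\T\times[-y_0,y_0]$ in $\cO$, with Jacobian determinant $1$.
We set $X(t,\cdot)=\Phi_t\circ X_0$.

To a divergence-free field $Y(t,s,y)$ on the strip, we associate the divergence-free field $w$ given by
\begin{equation}\label{eq:push}
w\circ X=\nabla X\,Y .
\end{equation}
Applying $\partial_t$ and $Y\cdot\nabla$ to \eqref{eq:push}, and using $\partial_t\nabla X=\nabla U\,\nabla X$, we obtain
\begin{equation}\label{eq:A}
\cR_U[w]\circ X=\cA:=\nabla X\bigl(Y_t+(Y\cdot\nabla)Y\bigr)+\nabla^2X(Y,Y)+(2\nabla U+K)\nabla X\,Y,
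\end{equation}
where $\nabla U$ and $K$ are evaluated at $(t,X)$.

Let $z=y/r$. Given a profile $V(t,s,z)$ that vanishes for $z\le-1$, we set
\[
\Psi=\int_{-1}^zV\,dz',\qquad W=-\Psi_s,\qquad Y=(V,rW),\qquad D=\partial_t+V\partial_s+W\partial_z .
\]
Then $Y_t+(Y\cdot\nabla)Y=(DV,rDW)$.
Hence $\cA$, with its coefficients evaluated at $y=rz$, is a smooth function of $(t,s,z,r)$, including at $r=0$.
We define
\begin{equation}\label{eq:PE}
P=-\int_{-1}^z\cA\cdot X_y\,dz',\qquad \cE=\cA\cdot X_s+rP_s .
\end{equation}
With the pressure $p\circ X=rP$, the residual has the components
\begin{equation}\label{eq:res}
(\cR_U[w]+\nabla p)\cdot X_y=0,\qquad (\cR_U[w]+\nabla p)\cdot X_s=\cE .
\end{equation}

On the curve $y=0$, let
\[
g(t,s)=|X_s|,\qquad m(t,s)=-g^{-2}X_s\cdot SX_s .
\]
There, $X_s\cdot X_{ss}=gg_s$ and $X_s\cdot\nabla U\,X_s=gg_t$. Thus, at $r=0$,
\[
\cE=g^2\bigl(DV+B(t,s,V)\bigr),\qquad B(t,s,V)=\frac{g_s}{g}V^2+\Bigl(\frac{g_t}{g}-m\Bigr)V .
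\]
The leading-order equation is therefore an inviscid Prandtl equation,
\begin{equation}\label{eq:prandtl}
DV+B(t,s,V)=0,\qquad\text{or equivalently}\qquad D(gV)=m\,gV .
\end{equation}
Along its characteristics, the position $s$ and the physical speed $q=gV$ solve
\begin{equation}\label{eq:bead}
\dot s=\frac{q}{g(t,s)},\qquad \dot q=m(t,s)\,q .
\end{equation}
We call a solution of \eqref{eq:bead} a \emph{bead}. Every bead is defined on all of $[0,T]$.

\subsection{The choice of the curve}
By definition, $m\le\sigma_\cO$. The first lemma provides a bead that nearly achieves equality.

\begin{lemma}\label{lem:curve}
For every $\varepsilon>0$, there are an embedding $c$ and a bead with $q(0)>0$ such that
\[
q(t)\ge q(0)\exp\Bigl(\int_0^t\sigma_\cO-\varepsilon\Bigr)\qquad\text{for }0\le t\le T .
\]
\end{lemma}

\begin{proof}
For $x\in\cO$ and $|e|=1$, let
\[
\mu(t,x,e)=-\tau\cdot S(t,\Phi_t(x))\tau,\qquad \tau=\frac{\nabla\Phi_t(x)e}{|\nabla\Phi_t(x)e|}.
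\]
Then $m=\mu(t,c,c'/|c'|)$ and $\sup_{x,e}\mu=\sigma_\cO(t)$.
The function $\mu$ is bounded, continuous, even in $e$, and Lipschitz in $t$ uniformly in $(x,e)$.
Hence, there are times $0=t_0<\dots<t_l=T$, distinct points $x_1,\dots,x_l\in\cO$, unit vectors $e_1,\dots,e_l$, and a small $\delta>0$ such that
\begin{equation}\label{eq:good}
\mu(t,x,e)\ge\sigma_\cO(t)-\frac{\varepsilon}{2T}
\end{equation}
whenever $t\in[t_{j-1},t_j]$, $|x-x_j|\le\delta$, and $e$ makes an angle at most $\delta$ with the line $\R e_j$.

Choose an embedded closed curve in $\cO$ that visits $x_1,\dots,x_l$ in this order and, near $x_j$, is a straight segment orthogonal to $e_j$.
Such a curve is obtained by moving a small circle with a diffeomorphism of the connected surface $\cO$, and then adjusting it near each $x_j$.
Choose disjoint closed squares $Q_j\subset\cO$, centered at $x_j$ and of diameter less than $\delta$, that the curve meets exactly in a median lying on that segment.
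In $Q_j$, we use rescaled coordinates $(x',x'')\in[-1,1]^2$, with $x'$ along $e_j$.
We replace the median $x'=0$ by the graph
\[
x'=\beta(x'')\sin(\lambda_jx''),
\]
where $\beta\in C_c^\infty(-1,1)$ is nonzero, $|\beta|<1$, and $\lambda_j\ge0$.
We keep the original parameter $s$ as a function of $x''$.
The new curve $c$ is embedded and depends smoothly on the $\lambda_j$.

Call a point of $c$ \emph{bad} if it lies outside the squares, or if it lies in $Q_j$ and its tangent makes an angle larger than $\delta$ with $\R e_j$.
Since the curve is a graph over $x''$, the bad points in $Q_j$ have total length at most the side of $Q_j$ divided by $\sin\delta$.
Thus, the length of the bad set is bounded independently of the $\lambda_j$.
In contrast, the length of $c$ in $Q_j$ tends to infinity with $\lambda_j$.

Start a bead at the entrance of $Q_1$ with $q(0)=A$.
The functions $m$, $g/|c'|$, and $|c'|/g$ are bounded independently of the curve.
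Hence, the point $c(s(t))$ moves with a speed between $A/C$ and $CA$, where $C$ depends neither on $A$ nor on the $\lambda_j$.
For large $A$, we choose $\lambda_1,\dots,\lambda_l$ successively so that the bead leaves $Q_j$ exactly at time $t_j$.
Indeed, suppose that this holds up to the index $j-1$.
If $\lambda_j=0$, the bead leaves $Q_j$ before $t_j$.
If $\lambda_j$ is large, it has not left $Q_j$ at time $t_j$.
The intermediate value theorem gives the required $\lambda_j$, and the later choices do not affect the motion on $[0,t_j]$.

During $[0,T]$, this bead travels less than one lap, so it spends a time $O(1/A)$ at bad points.
At all other times, \eqref{eq:good} applies. Therefore,
\[
\int_0^T\bigl(\sigma_\cO(t)-m(t,s(t))\bigr)\,dt\le\frac\varepsilon2+O(1/A).
\]
The integrand is nonnegative, and the claim follows for large $A$.
\end{proof}

\subsection{The leading-order profile}
Solutions of the inviscid Prandtl equation can become singular in finite time~\cite{CGM,vDS}.
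We will see that this is avoided here if the beads on the crest of the jet never overtake each other.
The next lemma provides such a crest at arbitrarily high speed.

\begin{lemma}\label{lem:crest}
For every $A_0$, there is a smooth function $q^*>A_0$ on $[0,T]\times\T$ such that
\[
q^*_t+g^{-1}q^*q^*_s=mq^* .
\]
\end{lemma}

\begin{proof}
Let $\partial=g^{-1}\partial_s$, and let a bar denote the mean over $\T$ with weight $g$.
The equation $\partial\phi=h$ has a periodic solution if and only if $\overline h=0$.
We look for an approximate solution
\[
q^A=Ae^{\int_0^t\overline m}+q_0+A^{-1}q_1 .
\]
The terms of order $A$ and of order $1$ vanish if
\[
\partial q_0=m-\overline m,\qquad e^{\int_0^t\overline m}\,\partial q_1=\overline m\,q_0-\partial_tq_0 .
\]
The first equation determines $q_0$ up to a function of $t$.
We fix this function by solving the linear ordinary differential equation which states that the right-hand side of the second equation has zero mean.
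Then $\rho=q^A_t+q^A\partial q^A-mq^A$ and $\partial\rho$ are $O(1/A)$, while $\partial q^A$ and $\partial^2q^A$ are bounded uniformly in $A\ge1$.

Let $q^*=q^A+h$ be the local smooth solution with $h(0)=0$, and let $h_1=\partial h$. We have
\begin{align*}
(\partial_t+q^*\partial)h&=(m-\partial q^A)h-\rho,\\
(\partial_t+q^*\partial)h_1&=\bigl(m-g_t/g-2\partial q^A-h_1\bigr)h_1+(\partial m-\partial^2q^A)h-\partial\rho .
\end{align*}
As long as $|h_1|\le1$, Gronwall's inequality along the characteristics gives $|h|+|h_1|\le C/A$.
For large $A$, this bound persists, so the solution stays bounded in $C^1$ and extends smoothly to $[0,T]$.
Moreover, $\min q^*\to\infty$ as $A\to\infty$.
\end{proof}

For $j\ge-1$, let $\cP_j$ be the space of smooth functions on $[0,T]\times\T\times\R$ that vanish for $z\le-1$ and are polynomials in $z$ of degree at most $j$ for $z\ge Z$.
The constant $Z$ may depend on the function.
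In particular, the elements of $\cP_{-1}$ are compactly supported.

\begin{lemma}\label{lem:profile}
For every $\varepsilon\in(0,1)$, there are an embedding $c$ and a solution $V_0\in\cP_{-1}$ of \eqref{eq:prandtl} such that $I(t)=\iint g^2V_0^2\,ds\,dz$ satisfies
\[
\sqrt{I(t)}\ge(1-\varepsilon)\exp\Bigl(\int_0^t\sigma_\cO\Bigr)\sqrt{I(0)}>0\qquad\text{for }0\le t\le T .
\]
\end{lemma}

\begin{proof}
Take $c$ and a bead $(\hat s,\hat q)$ from Lemma~\ref{lem:curve}, with $\varepsilon/2$ in place of $\varepsilon$.
Take $q^*>\hat q(0)$ from Lemma~\ref{lem:crest}.
Let $\varphi(b)=\exp(-b^2/(1-b^2))$ for $|b|<1$, and $\varphi(b)=0$ otherwise.
For a label $(a,b)\in\T\times\R$, let $(\mathsf s,\mathsf q)(t,a,b)$ be the bead with initial value $(a,q^*(0,a)\varphi(b))$.

First, we claim that
\begin{equation}\label{eq:submersion}
(\mathsf s_a,\mathsf s_b)\ne(0,0)\qquad\text{on }[0,T]\times\T\times\R .
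\end{equation}
If $|b|\ge1$, the bead is at rest, so $\mathsf s=a$.
If $0<|b|<1$, then $\varphi'(b)\ne0$, and the map from labels to initial values is a local diffeomorphism.
The flow of \eqref{eq:bead} is a diffeomorphism, so $(a,b)\mapsto(\mathsf s,\mathsf q)$ is a local diffeomorphism as well.
If $b=0$, then $\mathsf q=q^*(t,\mathsf s)$ by Lemma~\ref{lem:crest}.
Thus, $a\mapsto\mathsf s(t,a,0)$ is the flow of the smooth field $q^*/g$ on $\T$, and $\mathsf s_a>0$.
This proves \eqref{eq:submersion}.

Next, we recover the normal position of the beads from incompressibility.
Let $\varrho(a,b)\ge1$ be a smooth function, equal to $1$ for $|b|\ge1$, to be chosen below.
For fixed $t$, the field $\varrho^{-1}(-\mathsf s_b,\mathsf s_a)$ has no zeros, is tangent to the level sets of $\mathsf s$, and equals $(0,1)$ for $|b|\ge1$.
Let $z\mapsto\Lambda_t(s,z)$ be its integral curve such that $\Lambda_t(s,z)=(s,z)$ for $z\le-1$.
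Then $\mathsf s(t,\Lambda_t(s,z))=s$. Differentiating this identity in $s$, we obtain
\begin{equation}\label{eq:jac}
(\varrho\circ\Lambda_t)\det\nabla\Lambda_t=1 .
\end{equation}
The map $\Lambda_t$ is injective, because different values of $s$ give different level sets and none of these integral curves is periodic.

To see that it is onto, consider the level set $\{\mathsf s=s\}$ in $\T\times[-1,1]$.
It is a compact one-dimensional manifold whose only boundary points are $(s,\pm1)$.
Hence, the component of $(s,-1)$ is an arc ending at $(s,1)$.
The integral curve reaches this endpoint at a finite value $z=Z(t,s)$, which is smooth by transversality.
The image of $\Lambda_t$ is therefore the union of $\{|b|\ge1\}$ and the compact set $\Lambda_t(\{-1\le z\le Z(t,s)\})$.
It is closed, and it is open by \eqref{eq:jac}.
Thus, $\Lambda_t$ is a diffeomorphism of $\T\times\R$, depending smoothly on $t$.

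Define $V_0=g^{-1}\,\mathsf q(t,\Lambda_t)$, which belongs to $\cP_{-1}$.
The motion $t\mapsto\Lambda_t^{-1}(a,b)$ has a velocity field with first component $V_0$.
By \eqref{eq:jac}, its Jacobian determinant is $\varrho(a,b)$ for all $t$, so this velocity field is divergence-free.
Since it vanishes for $z\le-1$, its second component is $W_0=-\int_{-1}^z\partial_sV_0\,dz'$.
The equation $\mathsf q_t=m\mathsf q$ is now exactly \eqref{eq:prandtl}.

Finally, \eqref{eq:jac} gives $I(t)=\iint\mathsf q^2\varrho\,da\,db$.
Since $0<\hat q(0)<q^*$, the bead $(\hat s,\hat q)$ has a label $(\hat a,\hat b)$ with $|\hat b|<1$.
We take $\varrho-1$ supported in a small neighborhood of this label, with a large integral.
Then $I(t)/I(0)$ is as close as we wish to $\hat q(t)^2/\hat q(0)^2$, uniformly on $[0,T]$.
\end{proof}

\subsection{Higher-order corrections}
Let $v_0=(V_0,W_0)$ and $D_0=\partial_t+v_0\cdot\nabla$, where now $\nabla=(\partial_s,\partial_z)$.
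The linearization of \eqref{eq:prandtl} at $V_0$ is
\[
\mathcal LV'=D_0V'+v'\cdot\nabla V_0+B_VV',\qquad v'=\Bigl(V',-\int_{-1}^zV'_s\,dz'\Bigr).
\]
Here and below, the partial derivatives $B_V$ and $B_s$ are evaluated at $(t,s,V_0)$.

\begin{lemma}\label{lem:linear}
For all $j\ge0$ and $h\in\cP_j$, there is $V'\in\cP_j$ such that $\mathcal LV'=h$.
\end{lemma}

\begin{proof}
Let $\xi_1$ be the solution, with zero Cauchy data at $t=0$, of
\begin{equation}\label{eq:ode}
D_0^2\xi_1+B_VD_0\xi_1+B_s\xi_1=h .
\end{equation}
This is a linear ordinary differential equation along each trajectory of the bounded field $v_0$.
Hence, $\xi_1$ is smooth and vanishes for $z\le-1$.
For large $z$, we have $V_0=0$, and $W_0$, $B_V$, and $B_s$ depend only on $(t,s)$.
There, the trajectories are translations in $z$, so $\xi_1\in\cP_j$.

Let $\xi=(\xi_1,-\int_{-1}^z\partial_s\xi_1\,dz')$ and $v'=D_0\xi-(\xi\cdot\nabla)v_0$.
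The field $v'$ is divergence-free, because $\xi$ and $v_0$ are, and it vanishes for $z\le-1$.
It is therefore the field associated with its first component $V'=D_0\xi_1-\xi\cdot\nabla V_0$, which belongs to $\cP_j$.
The commutator of $D_0$ and $\xi\cdot\nabla$ is $v'\cdot\nabla$. Using $D_0V_0=-B(t,s,V_0)$, we find
\[
D_0V'+v'\cdot\nabla V_0=D_0^2\xi_1-\xi\cdot\nabla(D_0V_0)=D_0^2\xi_1+B_s\xi_1+B_V\,\xi\cdot\nabla V_0 .
\]
Adding $B_VV'$ gives the left-hand side of \eqref{eq:ode}.
\end{proof}

\begin{lemma}\label{lem:expansion}
There are $V_j\in\cP_{j-1}$, $j\ge1$, with the following property.
For every $J\ge0$, there is $Z>0$ such that the functions $\Psi$, $P$, and $\cE$ associated with $V=\sum_{j=0}^Jr^jV_j$ satisfy:
\begin{itemize}
\item[(i)] for $z\ge Z$, we have $\Psi=\widetilde\Psi(t,s,rz,r)$ and $P=\widetilde P(t,s,rz,r)$, where $\widetilde\Psi$ and $\widetilde P$ are smooth in $(t,s,y,r)$ for $|y|\le y_0$ and $r$ in a neighborhood of $0$;
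\item[(ii)] $\cE$ is the product of $r^{J+1}$ and a smooth function of $(t,s,z,r)$.
\end{itemize}
\end{lemma}

\begin{proof}
First, we show that (i) holds for any choice of $V_j\in\cP_{j-1}$.
The primitive of $V_j$ belongs to $\cP_j$, and $r^jz^i=r^{j-i}y^i$ for $i\le j$.
Hence, for $z\ge Z$, the function $\Psi$ is a polynomial $\widetilde\Psi$ in $(y,r)$, with coefficients smooth in $(t,s)$.
In this region, $Y=r(\widetilde\Psi_y,-\widetilde\Psi_s)$.
By \eqref{eq:A}, we have $\cA=r\widetilde\cA(t,s,y,r)$ with $\widetilde\cA$ smooth. Therefore,
\[
P=P(t,s,Z,r)-\int_{rZ}^y\widetilde\cA\cdot X_y\,dy'
\]
is also smooth in $(t,s,y,r)$, which proves (i).
Moreover, for $z\ge Z$,
\[
\cE=r\,(\widetilde\cA\cdot X_s+\widetilde P_s)(t,s,rz,r).
\]
It follows that the coefficient $\cE_j$ of $r^j$ in the Taylor expansion of $\cE$ at fixed $z$ belongs to $\cP_{j-1}$.

We prove (ii) by induction. For $J=0$, it is equation \eqref{eq:prandtl}.
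Suppose that it holds for $J$.
The expression $\cE$ consists of linear and quadratic terms in $V$, with coefficients smooth in $r$.
Thus, adding $r^{J+1}V_{J+1}$ to $V$ leaves $\cE_0,\dots,\cE_J$ unchanged and adds $g^2\mathcal LV_{J+1}$ to $\cE_{J+1}$.
Since $\cE_{J+1}\in\cP_J$, Lemma~\ref{lem:linear} gives $V_{J+1}\in\cP_J$ that cancels it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:jet}]
Apply Lemma~\ref{lem:profile} with $\varepsilon/2$, and Lemma~\ref{lem:expansion} with $J=k$.
Let $\chi\in C_c^\infty(-y_0,y_0)$ be equal to $1$ near $0$. We set
\begin{equation}\label{eq:final}
\psi=r\chi(y)\Psi,\qquad Y=(\psi_y,-\psi_s),\qquad p\circ X=r\chi(y)P,
\end{equation}
where $\Psi$ and $P$ are evaluated at $z=y/r$.
We define $w$ by \eqref{eq:push}, and we extend $w$ and $p$ by zero.

We estimate $\cR_U[w]+\nabla p$ in three regions.
For $y\le-r$, it vanishes.
For $-r\le y\le rZ$, we have $\chi=1$ if $r$ is small.
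There, \eqref{eq:res} and Lemma~\ref{lem:expansion}(ii) show that its derivatives of order $i\le k$ are $O(r^{k+1-i})$.
For $y\ge rZ$, Lemma~\ref{lem:expansion}(i) shows that $\psi$ and $p\circ X$ are $O(r)$ together with all their derivatives.
Thus, $\norm{\cR_U[w]+\nabla p}_{C^k}\le Cr$.

The same three regions give
\begin{equation}\label{eq:sizes}
\norm{w(t)}^2=rI(t)+O(r^2),\qquad \norm{\Delta w(t)}\le Cr^{-3/2},\qquad \norm{\Delta w}_{C^k}\le Cr^{-k-2},
\end{equation}
and $\norm{\partial_t^iY(t)}_{L^1}\le Cr$ for $i\le k$.
The first relation in \eqref{eq:sizes} and Lemma~\ref{lem:profile} prove (i).
If $\mathsf c$ is the kernel of $\cC$, then $\cC w(t,x)=\iint\mathsf c(x,X)\nabla X\,Y\,ds\,dy$, so $\norm{\cC w}_{C^k}\le Cr$.
Hence, $d=\cR_U[w]+\nabla p+\cC w-\nu\Delta w$ satisfies (ii).
\end{proof}

\section{Consequences for feedback control}\label{sec:control}

In Section~\ref{sec:generic}, we obtain exact solutions without disturbance.
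In Section~\ref{sec:char}, we characterize the steady gains that track uniformly in the Reynolds number.
In Section~\ref{sec:rank}, we consider reduced order feedback.

\subsection{The undisturbed closed loop}\label{sec:generic}
Let $\Omega=\T^2$.
We denote by $\cU$ the Fr\'echet space of targets that are bounded on $[0,\infty)\times\T^2$ together with each of their derivatives, with the topology of the $C^k$ norms.
For $\nu>0$ and $d=0$, each smooth divergence-free initial error generates a unique global smooth solution of \eqref{eq:loop}, by the standard two-dimensional theory.
We define the optimal amplification
\[
G_\nu(U,T,\delta)=\sup_{0<\norm{w(0)}\le\delta}\frac{\norm{w(T)}}{\norm{w(0)}} .
\]

\begin{theorem}\label{th:generic}
Let $\Omega=\T^2$, and fix a smooth gain $K$ and a smoothing operator $\cC$, both independent of $U$ and $\nu$.
There is a dense $G_\delta$ subset of $\cU$ such that, for every $U$ in this subset and all $T,\delta>0$,
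\begin{itemize}
\item[(i)] $\liminf_{\nu\to0}G_\nu(U,T,\delta)\ge E_U(T)$;
\item[(ii)] if $\cC$ is nonnegative, then $\lim_{\nu\to0}G_\nu(U,T,\delta)=E_U(T)$.
\end{itemize}
\end{theorem}

\begin{remark}
For the law $f_A$ and a generic target, the limit is
\[
\exp\int_0^T\bigl(\norm{\sym\nabla U(t)}_{L^\infty}-\gamma\bigr)\,dt .
\]
The case $\gamma=0$ involves no feedback.
It says that the constant in the classical $L^2$ stability estimate for two solutions of the NSE with the same force is optimal, as $\nu\to0$, around a generic smooth forced flow.
\end{remark}

\begin{proof}
For $n\ge1$, let $\cU_n$ be the set of targets $U\in\cU$ for which there is a smooth initial error, with $0<\norm{w(0)}<1/n$, such that the undisturbed solution satisfies
\begin{equation}\label{eq:Un}
\norm{w(t)}>(1-1/n)E_U(t)\norm{w(0)}\qquad\text{for }0\le t\le n
\end{equation}
for all sufficiently small $\nu>0$.
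Statement (i) holds on $\bigcap_n\cU_n$, and (ii) follows from (i) and Theorem~\ref{th:energy}.
By Baire's theorem, it suffices to prove that the interior of $\cU_n$ is dense.

Fix $U\in\cU$ and $k\ge1$.
Let $(w,p,d)$ be given by Theorem~\ref{th:jet} with $\cO=\T^2$, $T=n+1$, $\varepsilon=1/(2n)$, $\nu=0$, and $k+2$ in place of $k$.
We consider the response to the same disturbance, starting from zero error:
\[
\cR_U[h]+\cC h+\nabla\pi=d,\qquad\nabla\cdot h=0,\qquad h(0)=0 .
\]
This is the Euler system with smooth linear lower-order terms.
As for the Euler equations~\cite[Chapter 3]{MB}, it has a smooth solution as long as the $H^{k+2}$ norm stays bounded, and
\[
\frac{d}{dt}\norm h_{H^{k+2}}\le C\bigl(1+\norm h_{H^{k+2}}\bigr)\norm h_{H^{k+2}}+\norm d_{H^{k+2}} .
\]
The constant does not involve $w$.
For small $r$, the solution therefore exists on $[0,n+1]$, with $\norm h_{H^{k+2}}\le Cr$.
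Differentiating the equation in time gives $\norm{\partial_t^ih}_{H^{k+2-i}}\le Cr$ for $i\le k$, so $\norm h_{C^k}\le Cr$.

Let $U'=U+\theta(t)h$, where $\theta$ is a fixed cutoff supported in $[0,n+1)$ and equal to $1$ on $[0,n]$.
Then $U'\in\cU$ and $\norm{U'-U}_{C^k}\le Cr$.
With the notation $\mathcal N[u]=u_t+(u\cdot\nabla)u$, we have $\cR_U[w]=\mathcal N[U+w]-\mathcal N[U]+Kw$. Hence,
\[
\cR_{U+h}[w-h]=\cR_U[w]-\cR_U[h].
\]
Thus, on $[0,n]$, the field $w'=w-h$ is an exact smooth solution of \eqref{eq:loop} for the target $U'$, with $\nu=0$ and $d=0$.
We have $w'(0)=w(0)$, $\norm{w'(t)-w(t)}\le C\sqrt r\,\norm{w(0)}$, and $E_{U'}=E_U(1+O(r))$.
For small $r$, the pair $(U',w')$ therefore satisfies the strict inequality \eqref{eq:Un}.

We now fix such an $r$ and show that $U'$ is an interior point of $\cU_n$.
Let $w''$ be the undisturbed solution with viscosity $\nu$, target $U''$, and initial value $w'(0)$.
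The difference $v=w''-w'$ solves
\begin{multline*}
v_t+((U''+w'')\cdot\nabla)v+(\nabla U''+\nabla w'+K)v+\cC v-\nu\Delta v+\nabla\pi\\
=\nu\Delta w'-((U''-U')\cdot\nabla)w'-(w'\cdot\nabla)(U''-U')
\end{multline*}
for some pressure $\pi$.
Testing with $v$, we obtain $\norm{v(t)}\le C'(\nu+\norm{U''-U'}_{C^1})$ on $[0,n]$, provided that $\norm{U''-U'}_{C^1}\le1$.
The constant $C'$ depends on $w'$, but not on $\nu$ or $U''$.
Since $E_{U''}$ depends continuously on $U''$, inequality \eqref{eq:Un} holds for $(U'',w'')$ whenever $\nu$ and $\norm{U''-U'}_{C^1}$ are small.
As $k$ was arbitrary and $r$ can be taken arbitrarily small, the interior of $\cU_n$ is dense.
\end{proof}

\subsection{Gains that track uniformly in the Reynolds number}\label{sec:char}

\begin{theorem}\label{th:char}
Let $U$ be a steady enclosed target, let $K$ be steady, and let $\cC$ be smoothing and nonnegative.
For $\alpha\ge0$, the following statements are equivalent.
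\begin{itemize}
\item[(i)] $\sym(\nabla U+K)\ge\alpha I$ at every point of $\Omega$.
\item[(ii)] There are $M$, $k$, and $\nu_0>0$ such that every smooth solution of \eqref{eq:loop} on any interval $[0,T]$, with $0<\nu<\nu_0$, satisfies
\[
\norm{w(T)}\le Me^{-\alpha T}\norm{w(0)}+MT\norm d_{C^k([0,T]\times\overline\Omega)} .
\]
\end{itemize}
If $\Omega=\T^2$, they are also equivalent to the following statement, in which $d=0$.
\begin{itemize}
\item[(iii)] For every $\alpha'<\alpha$, there are $M,\delta,\nu_0>0$ such that $G_\nu(U',T,\delta)\le Me^{-\alpha'T}$ for all $T>0$, all $\nu\in(0,\nu_0)$, and all $U'$ in a neighborhood of $U$ in $\cU$, with the same $K$ and $\cC$.
\end{itemize}
\end{theorem}

\begin{remark}[Weak and localized gains]
Condition (i) means that $K$ is the sum of the gain $\alpha I-\nabla U$ of $f_B$, a positive semidefinite matrix field, and a skew-symmetric one.
It implies
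\[
|K(x)|\ge\alpha+|\sym\nabla U(x)|\qquad\text{for all }x\in\Omega .
\]
Thus, within this class of laws and for $\alpha>0$, the gain can be neither weaker than the strain nor supported in a subdomain.
For $f_A$, the exact condition is $\gamma\ge\alpha+\norm{\sym\nabla U}_{L^\infty}$.
\end{remark}

\begin{proof}
Condition (i) is equivalent to $\sigma\le-\alpha$.
It implies (ii) and (iii) by Theorem~\ref{th:energy} and the continuity of $\sigma$ with respect to the target.

Assume (ii). We apply Theorem~\ref{th:jet} with $\varepsilon=1/2$ and $\nu=r^{k+3}$, divide by $\norm{w(0)}$, and let $r\to0$.
This gives $e^{\sigma T}\le2Me^{-\alpha T}$ for every $T$, so $\sigma\le-\alpha$.

Assume (iii). By Theorem~\ref{th:generic}, we have $E_{U'}(T)\le Me^{-\alpha'T}$ along a sequence $U'\to U$.
Hence, $e^{\sigma T}\le Me^{-\alpha'T}$ for every $T$, so $\sigma\le-\alpha'$ for every $\alpha'<\alpha$.
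\end{proof}

\begin{remark}[Open channels]
Suppose that the steady target has an inflow and an outflow, but vanishes on a smooth piece of wall.
For any $T$, a sufficiently small disc of $\Omega$ close to an interior point $x_0$ of this piece is confined.
The same proof shows that (ii) requires $S(x_0)\ge\alpha I$.
For $f_A$, the gain $\gamma$ must then be at least $\alpha$ plus half of the largest shear rate on that wall.
\end{remark}

\subsection{Reduced order feedback}\label{sec:rank}
By Theorem~\ref{th:char}, damping a fixed number of smooth modes does not replace the cancellation.
We now allow the modes, and their number, to depend on $\nu$, and we require no smoothness of them.
This covers, for example, feedback through a ROM basis recomputed at each Reynolds number.
In this section, the disturbance is measured in $L^2$.

\begin{theorem}\label{th:rank}
Let $U$ be a steady enclosed target, let $K$ be steady, and assume that $\sigma>0$.
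Consider the property that all smooth solutions of \eqref{eq:loop} satisfy
\begin{equation}\label{eq:bounded}
\norm{w(t)}\le M\Bigl(\norm{w(0)}+\int_0^t\norm{d(t')}\,dt'\Bigr),
\end{equation}
where smoothness refers to $(w,p)$ and $d$ takes values in $L^2$.
\begin{itemize}
\item[(i)] For all $M,L>0$, there are $c_0,\nu_0>0$ such that the following holds. If $0<\nu<\nu_0$, $\norm\cC_{L^2\to L^2}\le L$, and \eqref{eq:bounded} holds, then $\operatorname{rank}\cC\ge c_0/\nu$.
\item[(ii)] There is $C_0$ such that, for every $\nu\in(0,1]$, some operator $\cC$ of norm at most $\sigma+1$ and rank at most $C_0/\nu$ yields \eqref{eq:bounded} with $M=1$, and $\norm{w(t)}\le e^{-t}\norm{w(0)}$ when $d=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) is the usual nudging argument~\cite{AOT}.
Let $\cC=(\sigma+1)\Pi$, where $\Pi$ is the orthogonal projection onto the Stokes eigenfunctions with eigenvalue at most $(\sigma+1)/\nu$.
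There are at most $C_0/\nu$ of them, by min-max comparison with the Laplacian and Weyl's law.
Then $\nu\norm{\nabla w}^2+\langle\cC w,w\rangle\ge(\sigma+1)\norm w^2$, and \eqref{eq:energy} gives the claim.

To prove (i), we build a family of jets and show that an operator of low rank nearly annihilates one of them.
Choose $T$ such that $e^{\sigma T}\ge8M$.
Take $\cO=\Omega$ in the case of a bounded domain, and $\cO=(0,1)^2$ in the case of the torus.
Then $\sigma_\cO=\sigma$, and $\cO$ is a subset of $\R^2$, which we identify with $\mathbb C$.
Lemma~\ref{lem:profile} gives a curve and a profile with
\begin{equation}\label{eq:gain}
\sqrt{I(T)}\ge4M\sqrt{I(0)} .
\end{equation}
Let $\eta>0$ be small, set $r=\sqrt{\nu/\eta}$, and assume that $\nu$ is so small that $r\le\eta^2$.
Below, constants do not depend on $\eta$, on $\nu$, or on $\cC$, except through $L$.

Let $Y$ be given by \eqref{eq:final} with $J=0$.
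For a similarity $\vartheta(x)=\zeta x+\theta$ with $|\zeta-1|\le\eta$ and $|\theta|\le\eta$, let $X^\vartheta=\Phi_t\circ\vartheta\circ X_0$.
We define $w^\vartheta$ and $p^\vartheta$ by \eqref{eq:push}, \eqref{eq:A}, \eqref{eq:PE}, and \eqref{eq:final}, with $X^\vartheta$ in place of $X$ and with the same $Y$.
The Jacobian determinant of $X^\vartheta$ is constant, so $w^\vartheta$ is divergence-free.
The coefficients of $B$ change by $O(\eta)$.
Thus, $\cR_U[w^\vartheta]+\nabla p^\vartheta$ is $O(\eta+r)$ for $-r\le y\le rZ$, and $O(r)$ elsewhere.
As in \eqref{eq:sizes}, and since $\nu r^{-3/2}=\eta\sqrt r$, we obtain
\begin{equation}\label{eq:family}
\norm{w^\vartheta(t)}=\sqrt r\bigl(\sqrt{I(t)}+O(\eta)\bigr),\qquad
\norm{\cR_U[w^\vartheta]-\nu\Delta w^\vartheta+\nabla p^\vartheta}\le C\eta\sqrt r .
\end{equation}

It remains to estimate $\cC w^\vartheta$. We may assume that $N=\operatorname{rank}\cC$ is finite. Fix $t$.
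Define the field $v$ on $\R^2$ by $v\circ X_0=\nabla X_0\,Y(t)$, extended by zero, and let $v^\vartheta=\zeta\,v\circ\vartheta^{-1}$.
Then $w^\vartheta\circ\Phi_t=\nabla\Phi_t\,v^\vartheta$ on $\cO$.
Hence, $\cC w^\vartheta(t)$ is the image of $v^\vartheta$ under an operator of rank at most $N$ and norm at most $C$, which does not depend on $\vartheta$.
There are therefore orthonormal fields $\phi_1,\dots,\phi_N\in L^2(\R^2)^2$ such that
\begin{equation}\label{eq:bessel}
\norm{\cC w^\vartheta(t)}^2\le C\sum_{i=1}^N|\langle v^\vartheta,\phi_i\rangle|^2\qquad\text{for all }\vartheta .
\end{equation}

Let $R=\eta^2/r$.
We write $v=v_1+v_2$, where $v_1$ is the convolution of $v$ with $R^2\rho(R\,\cdot)$, and $\rho$ is a fixed real Schwartz function whose Fourier transform equals $1$ on the unit disc.
The field $v$ is bounded in a $Cr$-neighborhood of the fixed curve $c$, is $O(r)$ elsewhere, and has bounded support.
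This gives $\norm{v_1}_{L^1}\le Cr$ and $\norm{v_1}_{L^\infty}\le C(Rr+r)\le C\eta^2$.
Thus, $\norm{v_1}^2\le C\eta^2r$, and by Bessel's inequality $v_1$ contributes at most $C\eta^2r$ to \eqref{eq:bessel}.

For $v_2$, Plancherel's theorem in the variable $\theta$ gives
\[
\int_{\R^2}|\langle v_2^\vartheta,\phi_i\rangle|^2\,d\theta\le C\int_{\R^2}|\widehat v_2(\overline\zeta\omega)|^2\,|\widehat\phi_i(\omega)|^2\,d\omega .
\]
The integral of $|\widehat v_2(\overline\zeta\omega)|^2$ over $|\zeta-1|\le\eta$ is at most $C|\omega|^{-2}\norm{v_2}^2\le C|\omega|^{-2}r$.
It vanishes for $|\omega|\le R/2$, because $\widehat v_2=0$ on the disc of radius $R$.
The set of parameters $(\zeta,\theta)$ has measure $\pi^2\eta^4$.
Therefore, the mean of $\norm{\cC w^\vartheta(t)}^2$ over $\vartheta$ is at most
\[
Cr\bigl(\eta^2+N\eta^{-4}R^{-2}\bigr)=Cr\bigl(\eta^2+\eta^{-9}N\nu\bigr).
\]

Suppose that $N\nu\le\eta^{11}$.
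Integrating in $t$, we find one $\vartheta$ such that $\int_0^T\norm{\cC w^\vartheta}\,dt\le C\eta\sqrt r$.
For this solution, \eqref{eq:bounded} and \eqref{eq:family} give $\sqrt{I(T)}\le M\sqrt{I(0)}+C\eta$.
This contradicts \eqref{eq:gain} once $\eta$ is fixed small enough.
Thus, (i) holds with $c_0=\eta^{11}$.
\end{proof}

\begin{remark}[The role of the norm]
Our lower bounds concern estimates in $L^2$ that are uniform in $\nu$, as in~\cite{SBIC}.
They do not exclude eventual convergence, or uniform estimates in terms of a stronger norm of the initial error.
Indeed, the jets are small in $L^2$, but not in $L^\infty$ or $H^1$.
For example, let $U\in\cU$, $K=\gamma I$ with any $\gamma>0$, and $\cC=\mu\Pi$, where $\Pi$ projects onto the Fourier modes of index at most $k_0$.
Let $b=\norm{\nabla\curl U}_{L^\infty}$, $k_0\ge4b/\gamma$, and $\mu\ge b^2/\gamma$.
For undisturbed errors of zero mean, the vorticity equation and the inequality $\norm w\le\norm{\Pi\curl w}+\norm{\curl w}/k_0$ give
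\[
\norm{\curl w(t)}\le e^{-\gamma t/2}\norm{\curl w(0)}\qquad\text{for every }\nu>0 .
\]
Such a closed loop is globally stable, and yet Theorems~\ref{th:jet} and~\ref{th:generic} apply to it.
Thus, the obstruction found here is not caused by unstable eigenvalues.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We proved that the energy estimate gives the true worst-case $L^2$ amplification for linear tracking laws in two dimensions as $\nu\to0$.
For generic time-dependent targets on the torus, this holds for exact solutions (Theorem~\ref{th:generic}).
For all smooth enclosed targets, it holds up to a quadratically small smooth disturbance (Theorem~\ref{th:jet}).
For steady enclosed targets, the pointwise compensation of the strain introduced in~\cite{SBIC} is therefore necessary for robust tracking that is uniform in the Reynolds number (Theorem~\ref{th:char}).
Replacing it by a bounded finite-rank feedback, under $L^2$ disturbances, requires a number of modes of order $\nu^{-1}$ (Theorem~\ref{th:rank}).

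Several questions remain open.
We have not proved that the conclusion of Theorem~\ref{th:generic} holds for every target, or in the presence of no-slip walls.
The jets are expected to be subject to Kelvin-Helmholtz instability, and our argument avoids this difficulty by perturbing the target.
Furthermore, the construction gives no practical estimate of the Reynolds number at which the effect appears, and the errors remain small in $L^2$ on the time interval considered.
Nonlinear, dynamic, and boundary feedback laws are outside the class that we treat.
Finally, the proof of \eqref{eq:submersion} uses that the beads have a two-dimensional phase space, so the three-dimensional case needs a different profile.

\end{document}
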